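# Fair liquidation over time: a tight logarithmic bound on the payments lost by irrevocable clearing in financial networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Financial network; Risk contagion; Dynamic clearing; Fairness; Competitive analysis; Farey sequence

## Abstract

A central bank can raise the total payment in a financial network by departing from pro rata liquidation, and the creditors it underpays can be compensated by future liabilities. The problem then becomes dynamic: cash arrives over time, unpaid debts are carried forward, and payments cannot be recalled. We determine how much of the static optimum survives. We consider Eisenberg–Noe networks of $n$ banks with no new debts, no default costs and no overpaid claims. Let $d=\min\{n,1/(1-\beta)\}$, where $\beta$ is the largest interbank share of a bank's liabilities. For every $\varepsilon\in(0,1]$ we give a scheme that needs no information about future cash and respects limited liability and absolute priority. At every date, each claim has received at least $1-\varepsilon$ of its pro rata amount, and the total payment is at least a fraction $\Omega(\varepsilon/\log 2d)$ of the optimum in hindsight. For large $d$ and $\varepsilon\ge d^{-1/2}$ this order is optimal, even among equally fair schemes that know all future cash. If no bank on a cycle of debts has outside liabilities, a guarantee $\Omega(\varepsilon/\log 2n)$ holds for any given nonnegative weighting of the claims. In contrast, solving the static problem anew at each date can lose a factor of order $n$, and every scheme in which banks use only their own receipts can lose a factor of order $n^{1/16}$. These ratios measure payments made, not debts left unpaid.

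## 1. Introduction

This paper connects two questions about financial networks: how the assets of defaulting banks should be divided, and how a network should be cleared when its cash arrives gradually.

On the first question, the model of Eisenberg and Noe (2001) divides assets in proportion to claims. Ye, Xue, Gao and Cao (2018) proposed that the central bank (CB) choose the division instead, so as to maximize the total payment. Calafiore, Fracastoro and Proskurnikov (2024) solved this problem by linear programming when no claim may be overpaid; see also Bertschinger, Hoefer and Schmand (2020). The gain over pro rata can be a factor of order $n$ (Kanellopoulos, Kyropoulou, & Zhou, 2021). The gain comes at the expense of some creditors, and Ye et al. suggested compensating them, for instance through future liabilities.

The most direct form of such compensation is to let the unpaid part of each claim stand. This leads to the second question. Calafiore, Fracastoro and Proskurnikov (2023) studied clearing with debts carried forward. They showed that clearing date by date is optimal under pro rata, but can be suboptimal once pro rata is lifted. Barratt and Boyd (2020) treated unknown future cash by model predictive control. To our knowledge, no worst-case approximation guarantee has been given for clearing without pro rata when future cash is unknown. It has therefore been unclear whether the advantage of arbitration is available to a CB that must pay as it goes.

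We settle this for a fixed set of debts, with the total payment as the performance measure. Call a scheme $\varepsilon$-fair if every claim has, at every date, received at least $1-\varepsilon$ of its pro rata amount. At a single date, an $\varepsilon$-fair scheme can attain a fraction $\varepsilon$ of the optimum. Over time, the best fraction that can be guaranteed is
$$\Theta\!\left(\frac{\varepsilon}{\log d}\right),\qquad d=\min\Big\{n,\frac1{1-\beta}\Big\},$$
for large $d$ and $\varepsilon\ge d^{-1/2}$. A scheme that knows nothing about the future attains this order (Theorem 1), and a scheme that knows everything cannot improve it (Theorem 2). In the worst case, then, the logarithm is caused by the finality of payments, and forecasts do not remove it. Coordination does matter: rules that each bank applies to its own receipts can lose a power of $n$ (Theorem 3).

The closest technical work is on online routing and packing (Awerbuch, Azar, & Plotkin, 1993; Buchbinder & Naor, 2009). We take from it the idea of exponentially growing prices and the primal–dual accounting. Hartline and Sharp (2007) studied nondecreasing flows in networks whose capacities grow. Three difficulties remain.

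First, online packing protects scarce capacity by rejecting requests. Absolute priority forbids this, since a bank with cash and debts must pay. We show that the forced payments can be confined to debts that will never again be of use to the scheme.

Second, the ratio for general online packing depends on the range of the coefficients. Here that range is not bounded in terms of $n$. We remove the dependence with a price update that uses the value of cash to the creditor.

Third, lower bounds for online routing use requests with prescribed destinations. Money has no destination, and early cash can take any route through a bank that later cash could take. Our lower bound controls all such shortcuts by placing the banks at the Farey fractions.

Section 2 reviews the static problem and formulates the dynamic one. Section 3 presents the scheme, proves its guarantee, and establishes the limits on all schemes. Section 4 gives examples, and Section 5 concludes.

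## 2. Problem formulation

### 2.1. A brief review

There are $n$ banks. Bank $i$ owes $L_{i,j}\ge0$ to bank $j\neq i$ and $b_i\ge0$ to outside creditors, so its total liability is $l_i=b_i+\sum_jL_{i,j}$. If $l_i>0$, put $r_{i,j}=L_{i,j}/l_i$ and $\beta_i=1-b_i/l_i$. If $l_i=0$, set these quantities to zero. Let $R=(r_{i,j})$ and $\beta=\max_i\beta_i$. We read $1/(1-\beta)$ as $\infty$ when $\beta=1$.

A liquidation matrix $P\ge0$ has zero diagonal and row sums $\beta_i$. Given a row vector $\alpha\ge0$ of exogenous assets, a clearing vector satisfies
$$x=\min[\,l,\ \alpha+xP\,]. \tag{1}$$
The choice $P=R$ is pro rata. We write $x^R(\alpha)$ for the least solution of (1) with $P=R$. It is the only solution if all $b_i>0$.

Ye et al. (2018) maximize $\sum_ix_i$ over $P$. Their outside creditors always receive the share $1-\beta_i$ of the payment of bank $i$, and we keep this convention. Unlike them, we require $x_ip_{i,j}\le L_{i,j}$, because an overpaid claim cannot be carried forward. Calafiore et al. (2024) represent the outside sector by a bank without debts. Their setting is the case $b=0$.

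The analysis of Ye et al. rests on the depth of a bank (Glasserman & Young, 2015), which counts the payments set off by one more unit of its cash. We will use a depth that also accounts for the debts used up along the way.

### 2.2. The dynamic model

It is convenient to count payments gross of the outside share. If $\beta_i>0$, we draw an *arc* $e=(i,j)$ of size $c_e=L_{i,j}/\beta_i$ for each creditor $j$ of $i$. If $l_i>0$ and $\beta_i=0$, we draw one arc of size $l_i$ to an auxiliary bank without debts. The sizes of the arcs leaving $i$ add up to $l_i$. Paying $f_e$ on $e=(i,j)$ delivers $\beta_if_e$ to $j$ and the rest to the outside creditors. A cycle of arcs is *closed* if all its banks have $\beta_i=1$.

For a vector $f=(f_e)$, let $x_i$ be the sum of $f_e$ over the arcs leaving $i$. We call $f$ *feasible* for a cash vector $A$ if
$$0\le f\le c,\qquad x_i\le A_i+\sum_{e=(k,i)}\beta_kf_e\quad\text{for all }i. \tag{2}$$
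It is *clearing* if, in addition, the last inequality is an equality whenever $x_i<l_i$. This is (1) with $x_ip_{i,j}=\beta_if_{(i,j)}$. The pro rata payments are $f^R_e(A)=c_ex^R_i(A)/l_i$ for $e=(i,j)$.

Given weights $\omega_e\ge0$, the performance is $\eta(f)=\sum_e\omega_ef_e$. Unless stated otherwise $\omega\equiv1$, so that $\eta=\sum_ix_i$. Let $\eta^*(A)$ be the maximum of $\eta$ over the vectors feasible for $A$.

At dates $t=1,2,\dots$ the banks receive arbitrary cash vectors $\alpha(t)\ge0$. Put $A(t)=\alpha(1)+\dots+\alpha(t)$. A *schedule* is a sequence of cumulative payments
$$0\le f(1)\le f(2)\le\cdots$$
with $f(t)$ feasible for $A(t)$. Monotonicity expresses that payments are final. A schedule is *clearing* if every $f(t)$ is. The payments of each date then solve (1) for the new cash and the debts still outstanding. A schedule is *$\varepsilon$-fair* if
$$f(t)\ge(1-\varepsilon)f^R(A(t))\qquad\text{for all }t. \tag{3}$$
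For $\varepsilon=1$ this is no restriction. A scheme is *causal* if $f(t)$ depends only on the network and on $\alpha(1),\dots,\alpha(t)$.

Our aim is a causal, $\varepsilon$-fair, clearing scheme for which $\eta(f(t))/\eta^*(A(t))$ is large at all dates simultaneously. The benchmark is demanding: it ignores fairness, and it may rearrange all past payments at every date.

Carrying debts forward does compensate the underpaid. Suppose that $\beta<1$ and that pro rata has paid all debts by date $t$. Then $l_i\le A_i(t)+\sum_kL_{k,i}$ for every $i$. In any clearing schedule, the shortfall $l_i-x_i$ is therefore at most the amount still owed to $i$. Summing over $i$ gives $\sum_i(l_i-x_i)\le\beta\sum_i(l_i-x_i)$, so this schedule has also paid all debts.

The obvious candidate is to solve the static problem at each date. It can fail badly.

**Example 1.** Let $b=0$ and $N\ge2$. Banks are joined by unit debts in a line,
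$$u_0\to v_1\to u_1\to v_2\to\dots\to u_{N-1}\to v_N .$$
Each $v_k$ also owes $1$ to $w_N$, and $w_h$ owes $N$ to $w_{h-1}$ for $h=N,\dots,1$. Thus $n=3N+1$.

At date 1, bank $u_0$ receives $1$. The unique static optimum sends this unit along the whole line and then down the chain, for a total payment of $3N$. At date 2, each of $u_1,\dots,u_{N-1}$ receives $1$. These banks have no debts left, so nothing more is paid.

Had each $u_{k-1}$ paid $v_k$ and each $v_k$ paid $w_N$, the total would have been $N(N+2)$. Repeated static optimization has lost a factor greater than $n/9$. □

## 3. Causal liquidation scheme

We treat two cases together. Each comes with an integer $K$ and a notion of a *marked* arc, defined in terms of a toll $z_e\ge0$ that the scheme maintains on each arc.

**Case A.** The network is arbitrary and $\omega\equiv1$. An arc is marked when $z_e>n$, and
$$K=\min\Big\{2\lceil\log_2(n+2)\rceil+1,\ \Big\lceil\log_2\Big(1+\frac1{1-\beta}\Big)\Big\rceil\Big\}.$$

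**Case B.** The weights $\omega\ge0$ are arbitrary and every cycle is closed. All arcs are marked, and $K=\lceil\log_2n\rceil+1$.

Case B includes all acyclic networks and all networks with $b=0$. For example, one may represent the outside sector by a bank and count only the payments that reach it.

### 3.1. Performance comparison formula

The first lemma is weak duality for the static problem.

**Lemma 1.** *Let $\rho\ge0$ and $z\ge0$ satisfy*
$$\rho_i\ge\omega_e-z_e+\beta_i\rho_j\qquad\text{for every arc }e=(i,j). \tag{4}$$
*Then $\eta^*(A)\le A\cdot\rho+c\cdot z$ for every $A\ge0$.*

**Proof.** Let $f$ be feasible, and let $s_i\ge0$ be the slack in the last inequality of (2). Collecting the coefficients of each $f_e$ gives
$$A\cdot\rho+c\cdot z-\eta(f)=\sum_i\rho_is_i+\sum_ez_e(c_e-f_e)+\sum_{e=(i,j)}f_e(\rho_i+z_e-\omega_e-\beta_i\rho_j).$$
Every term on the right is nonnegative. □

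The tolls are only a device for choosing whom to pay. No bank is charged them.

### 3.2. Depths with tolls

The *value* of a walk $e_0,\dots,e_{k-1}$ is
$$\sum_{h<k}G_h(\omega_{e_h}-z_{e_h}),$$
where $G_h$ is the product of $\beta_i$ over the tails of $e_0,\dots,e_{h-1}$, and $G_0=1$. The *depth* $\rho_i$ is the supremum of the values of the finite walks from $i$, including the empty walk. Bank $i$ is *active* if $\rho_i>0$. We will always have
$$\sum_{e\in C}(\omega_e-z_e)\le0\qquad\text{for every closed cycle }C. \tag{5}$$

**Lemma 2.** *Assume (5). The depths are finite and nonincreasing in $z$, and they form the least nonnegative solution of (4). For each active bank $i$ one can choose an arc $e(i)=(i,j(i))$ with*
$$\rho_i+z_{e(i)}=\omega_{e(i)}+\beta_i\rho_{j(i)}, \tag{6}$$
*in such a way that no marked chosen arc lies on a cycle of chosen arcs.*

**Proof.** Cut a walk after each arc whose tail has $\beta_i<1$. Within each piece $G_h$ is constant. By (5), deleting closed cycles from a piece does not lower its value, so the piece contributes at most $nG_h\max_e\omega_e$. The factor $G_h$ decreases geometrically from piece to piece. Hence $\rho$ is finite.

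Monotonicity in $z$ is immediate. Separating the first arc of a walk gives
$$\rho_i=\max\Big\{0,\ \max_{e=(i,j)}(\omega_e-z_e+\beta_i\rho_j)\Big\}.$$
So (4) holds, and every active bank has an arc satisfying (6). By induction on length, any nonnegative solution of (4) dominates the value of every walk. Thus $\rho$ is the least one.

In Case A, choose any arcs satisfying (6). Suppose that $e(i)$ lies on a cycle of $k\le n$ chosen arcs. Applying (6) around the cycle gives $\rho_i\le k-z_{e(i)}+\rho_i$. Hence $z_{e(i)}\le n$, and the arc is unmarked.

In Case B, deleting a cycle never lowers the value of a walk, so the supremum is attained. Let $e(i)$ be the first arc of an optimal walk from $i$ with the fewest arcs. This arc satisfies (6). If $\beta_i=1$, the rest of the walk is optimal from $j(i)$. The least number of arcs in an optimal walk would therefore decrease strictly all the way around a cycle of chosen arcs. So there is no such cycle. □

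Computing the depths is a linear program. It is also an optimal stopping problem with deterministic transitions, in keeping with the link to Markov decision problems observed by Ye et al. (2018).

### 3.3. The liquidation algorithm

Each bank keeps two accounts. Its *protected* account owes $(1-\varepsilon)c_e$ on each outgoing arc $e$, and its *free* account owes $\varepsilon c_e$. A payment from an account goes to the creditor's account of the same type. An account is *open* while it has unpaid debt. A bank is *indebted* while one of its accounts is open.

**Algorithm 1.**

0. Let $f^0$ maximize $\eta$ over the circulations $0\le f\le\varepsilon c$ that use only arcs leaving banks with $\beta_i=1$. Linear programming duality gives $z^0\ge0$ satisfying (5) and $\varepsilon c\cdot z^0=\eta(f^0)$. Pay $f^0/2$ from the free accounts, as part of date 1. Divide what remains of each free debt into $K$ equal *tranches*, to be paid in order. Set $z=z^0$.

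1. At date $t$, credit $(1-\varepsilon)\alpha_i(t)$ to the protected account of each bank $i$ and $\varepsilon\alpha_i(t)$ to its free account.

2. If no indebted bank holds cash, the date ends. Otherwise let $\sigma$ be an account of an indebted bank that holds cash.

3. Compute the depths and the arcs $e(i)$ of Lemma 2. Route money as follows.
   - An open protected account pays on its arcs in proportion to their sizes.
   - An open free account pays on $e(i)$ if its bank $i$ is active. Otherwise it pays on any one arc with unpaid free debt.
   - An account that is not open passes its money to the other account of its bank, if that one is open.
   - The accounts of a bank that is not indebted keep their money.

   Let $S$ be the resulting substochastic matrix on the accounts. Its rows are zero for accounts that keep their money.

4. If $S$ has spectral radius $1$, take a nonzero row vector $a\ge0$ with $a=aS$, and set $\delta=0$. Otherwise set $a=\mathbf 1_\sigma(I-S)^{-1}$ and $\delta=1$, where $\mathbf 1_\sigma$ is the indicator of $\sigma$. In both cases
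$$a=\delta\mathbf 1_\sigma+aS. \tag{7}$$

5. Multiply $(a,\delta)$ by the largest factor for which $\delta$ does not exceed the cash of $\sigma$, no free account pays beyond the end of its current tranche, and no protected account overpays. Withdraw $\delta$ from $\sigma$, and let each account handle its entry of $a$ as prescribed in Step 3.

6. For each active bank $i$ that has just completed a tranche on $e=e(i)=(i,j)$, raise $z_e$ by
$$\Delta_e=z_e+\omega_e+\mathbf 1\{e\text{ is marked}\}\,\frac{\beta_i\rho_j}{n}, \tag{8}$$
using the values of Step 3. Return to Step 2. □

We call one pass through Steps 2–6 a *round*. Paying around a cycle until some debt is exhausted, as happens when $\delta=0$, is also a step in the clearing algorithm of Bertschinger et al. (2020).

Tolls only rise. Hence (5) persists, depths only fall, and an inactive bank stays inactive.

### 3.4. Properties of the algorithm

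We first check that an active bank is never told to pay a debt that it has already settled.

**Lemma 3.** *Once the free debt on $e=(i,j)$ has been paid in full, $z_e\ge\omega_e+\beta_i\rho_j$. Consequently, the chosen arc of an active bank always has unpaid free debt.*

**Proof.** The inequality persists once it holds. If $i$ is inactive at any time, it follows from (4). Otherwise $z_e$ has been raised $K$ times, and each raise takes $z_e$ to at least $2z_e+\omega_e$.

A raise made while $e$ is marked gives $z_e\ge(\omega_e+\beta_i\rho_j)/n$. After $\lceil\log_2n\rceil$ further raises the inequality holds. This proves Case B.

In Case A, $k$ raises give $z_e\ge2^k-1$. So $e$ is marked after $\lceil\log_2(n+2)\rceil$ raises, which settles the first value in the definition of $K$. For the second value, note that $\rho_j\le1/(1-\beta)$. Hence $z_e\ge1/(1-\beta)\ge1+\beta_i\rho_j$.

Finally, the chosen arc of an active bank violates the inequality, by (6). □

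**Lemma 4.** *Algorithm 1 is causal and produces an $\varepsilon$-fair clearing schedule. The protected payments alone satisfy (3). With $m$ arcs, the first $t$ dates take at most $2nt+Km+n$ rounds.*

**Proof.** The algorithm uses no future cash. The circulation of Step 0 needs no cash. By (7), every account of an indebted bank passes on exactly what it receives in a round, plus $\delta$ in the case of $\sigma$. Feasibility is therefore preserved, and the cash of these accounts never increases within a date.

The factor in Step 5 is positive. It is finite if $\delta=1$. If $\delta=0$, the support of $a$ contains an open account, since money is passed within a bank only to an open account. So the factor is again finite.

Each round thus empties $\sigma$, completes a tranche, or settles a protected account. This gives the bound on the number of rounds. When a date ends, no indebted bank holds cash, so the payments are clearing.

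For fairness, let $\varepsilon<1$, and let $(1-\varepsilon)\hat x_i$ be the total paid by the protected account of $i$ up to date $t$. If this account is not open, then $\hat x_i=l_i$. If it is open, it has never passed money to the free account, and it now holds no cash. In that case $\hat x_i\ge A_i(t)+(\hat xR)_i$. Therefore
$$\hat x\ge\min[\,l,\ A(t)+\hat xR\,].$$
The map on the right is monotone, so $\hat x$ dominates its least fixed point $x^R(A(t))$. Protected accounts pay proportionally, and (3) follows. □

The next lemma shows that the payments of a round cover the growth of the bound in Lemma 1. For an active bank $i$, let $a_i$ be the amount paid by its free account in the round, and let $\delta_i$ be the amount withdrawn from that account. Put
$$\gamma=\sum_{i\text{ active}}\omega_{e(i)}a_i .$$

**Lemma 5.** *In every round, with $\Delta_e$ given by (8) whether or not a tranche is completed,*
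$$\sum_{i\text{ active}}\big(\delta_i\rho_i+a_i\Delta_{e(i)}\big)\le3\gamma .$$

**Proof.** Let $U$ be a set of active banks such that, for each $k\in U$, the bank $j(k)$ is in $U$ or is inactive. Suppose that $\mu\ge0$ satisfies
$$a_h\ge\mu_h+\sum_{k\in U:\ j(k)=h}\beta_ka_k\qquad\text{for all }h\in U. \tag{9}$$
Multiply (6) for bank $k$ by $a_k$, and sum over $U$. Inactive banks have depth zero, so
$$\sum_{k\in U}a_k(\rho_k+z_{e(k)})\le\gamma+\sum_{h\in U}\rho_h(a_h-\mu_h).$$
That is,
$$\sum_{k\in U}\big(\mu_k\rho_k+a_kz_{e(k)}\big)\le\gamma . \tag{10}$$

First let $U$ be the set of all active banks, and let $\mu_k=\delta_k$. Then (9) follows from (7), because all other inflows are nonnegative. By (10), the withdrawals and the first term of (8) together contribute at most $\gamma$. The second term of (8) contributes exactly $\gamma$.

For the third term, fix an active bank $i$ such that $e(i)$ is marked and $j(i)$ is active. Let $U$ consist of the active banks reached from $j(i)$ along chosen arcs, including $j(i)$. Lemma 2 gives $i\notin U$. Hence (9) holds with $\mu_{j(i)}=\beta_ia_i$ and all other entries of $\mu$ zero. Now (10) gives
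$$a_i\beta_i\rho_{j(i)}\le\gamma .$$
This is trivial if $j(i)$ is inactive. There are at most $n$ active banks, so the third term contributes at most $\gamma$. □

This argument also explains why absolute priority does no harm. An inactive bank must pay, but its arcs can never again be chosen, so their tolls need not rise. When its money reaches an active bank, it only adds to the left side of (9).

**Theorem 1.** *In Cases A and B, for every $\varepsilon\in(0,1]$ and every cash stream, Algorithm 1 is a causal, $\varepsilon$-fair, clearing scheme with*
$$\eta(f(t))\ \ge\ (1-\varepsilon)\,\eta\big(f^R(A(t))\big)+\frac{\varepsilon}{6K}\,\eta^*(A(t))\qquad\text{for all }t.$$

**Proof.** By Lemma 4, the protected payments supply the first term. Let $\eta_F$ be the performance of the free payments up to date $t$, and let $\bar\rho$ and $\bar z$ be the depths and tolls at the end of that date. Sums over rounds below run up to this time.

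Suppose that $\bar\rho_i>0$. Then $i$ has always been active. By Lemma 3 its free account has always been open, and it now holds no cash. So all of $\varepsilon A_i(t)$ has been withdrawn from it, in rounds with $\rho_i\ge\bar\rho_i$. Hence
$$\varepsilon A(t)\cdot\bar\rho\le\sum_{\text{rounds}}\ \sum_{i\text{ active}}\delta_i\rho_i . \tag{11}$$

Next consider a raise of $z_e$, and the tranche whose completion caused it. This tranche has size at least $\varepsilon c_e/(2K)$, and it was paid entirely while the tail of $e$ was active. During that time $z_e$ was constant and the depths did not increase. Thus $\Delta_e$ was, in each of those rounds, at least the final raise. Summing over all raises,
$$\varepsilon c\cdot(\bar z-z^0)\le2K\sum_{\text{rounds}}\ \sum_{i\text{ active}}a_i\Delta_{e(i)} . \tag{12}$$

Combining Lemma 1, (11), (12) and Lemma 5 gives
$$\varepsilon\eta^*(A(t))\le\varepsilon A(t)\cdot\bar\rho+\varepsilon c\cdot\bar z\le\eta(f^0)+6K\sum_{\text{rounds}}\gamma\le6K\eta_F .$$
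The last step uses $\eta_F\ge\eta(f^0)/2+\sum\gamma$. □

Since the guarantee holds at every date, it also holds for every objective $\sum_t\lambda_t\eta(f(t))$ with $\lambda_t\ge0$, against the best schedule in hindsight. The scheme does not need to know $\lambda$ or the horizon.

### 3.5. Limits of liquidation schemes

From now on $\omega\equiv1$. At a single date, the vector $(1-\varepsilon)f^R+\varepsilon f^*$, with $f^*$ optimal, is feasible and $\varepsilon$-fair, and it attains at least $\varepsilon\eta^*$. The next theorem shows that a further logarithmic factor is lost over time. It applies to all schedules, including those that use the future or hold cash back.

**Theorem 2.** *Let $n$, $\beta\in[0,1]$ and $\varepsilon\in(0,1]$ satisfy $\varepsilon d>56$, where $d=\min\{n,1/(1-\beta)\}$. There are an acyclic network of $n$ banks with $\max_i\beta_i=\beta$, and a cash stream, such that every $\varepsilon$-fair schedule has a date $t$ with $\eta^*(A(t))>0$ and*
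$$\eta(f(t))\le\frac{24\,\varepsilon}{\ln(\varepsilon d/56)}\ \eta^*(A(t)).$$

**Proof.** *The network.* Put $T=\lfloor\sqrt{\varepsilon d/14}\rfloor$. Let
$$0=\xi_0<\xi_1<\dots<\xi_M=1$$
be the reduced fractions in $[0,1]$ with denominator at most $T$. Let $q_k$ be the denominator of $\xi_k$. Then $M\le T^2$, and
$$\xi_k-\xi_j\ge\frac1{q_jq_k}\qquad\text{for }j<k. \tag{13}$$

Put $W=\lceil3M/\varepsilon\rceil$. Use banks $u_0,\dots,u_{M-1}$, $v_1,\dots,v_M$ and $w_0,\dots,w_W$, with the following arcs:

- arcs of size $1$ along the line $u_0\to v_1\to u_1\to\dots\to u_{M-1}\to v_M$;
- an *exit* of size $1$ from each $v_k$ to $w_{\lceil W/q_k\rceil}$;
- an arc of size $H=2/\varepsilon$ from each $v_k$ to $w_0$;
- an arc of size $M$ from $w_h$ to $w_{h-1}$, for $1\le h\le W$.

Every bank with debts has $\beta_i=\beta$. This uses $n'=2M+W+1\le7T^2/\varepsilon\le d/2$ banks, and we add idle banks to reach $n$. Note that $\beta^{n'}\ge1-n'(1-\beta)\ge1/2$.

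Bank $u_k$ receives one unit of cash at date $q_k$. There is no other cash.

*The optimum in hindsight.* Fix $t\le T$. Send the unit of each $u_j$ with $q_j\le t$ along the line to the first $v_k$ with $k>j$ and $q_k\le t$. From there send it through the exit and down the chain. These routes use disjoint parts of the line, so the payments are feasible.

Every fraction in $(0,1]$ with denominator at most $t$ has its exit used. Each such route makes at least $W/q_k$ payments in the chain, each of size at least $\beta^{n'}$. With $\varphi$ denoting Euler's function,
$$\eta^*(A(t))\ge\frac W2\sum_{q\le t}\frac{\varphi(q)}q\ge\frac{Wt}4 . \tag{14}$$
The last step uses $\varphi(q)/q\ge1-\sum_{p\mid q}1/p$ and $\sum_pp^{-2}<1/2$, where $p$ runs over the primes.

*The effect of fairness.* By date $T$, under pro rata, each $u_{k-1}$ has paid $1$ and each $v_k$ has paid $\beta$. At least $\beta H/(H+2)$ of the latter is on the arc of size $H$. In any schedule, $v_k$ receives at most $\beta$. So in an $\varepsilon$-fair schedule, the total that $v_k$ pays on its line arc and its exit by date $T$ is at most
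$$\beta\Big(1-(1-\varepsilon)\frac H{H+2}\Big)\le\varepsilon+\frac2{H+2}\le2\varepsilon . \tag{15}$$

*An arbitrary fair schedule.* Give colour $j$ to the cash that enters at $u_j$. Process the dates in order, and within each date process the banks in topological order. By (2), each payment can be drawn from money that the payer then holds. This assigns colours to all payments.

Let $g_{jk}$ be the amount of colour $j$ paid on the exit of $v_k$ by date $T$. It is zero unless $j<k$, and none of it is paid before date $q_j$. If $j<h\le k$, this money has been paid on the line arc or the exit of $v_h$. Money does not grow as it moves, so (15) gives
$$\sum_{j<h\le k}g_{jk}\le2\varepsilon\qquad\text{for each }h .$$
Together with (13), this yields
$$\sum_{j<k}\frac{g_{jk}}{q_jq_k}\le\sum_{j<k}g_{jk}(\xi_k-\xi_j)=\sum_{h=1}^M(\xi_h-\xi_{h-1})\sum_{j<h\le k}g_{jk}\le2\varepsilon . \tag{16}$$

Let $E_k(t)\le1$ be the amount paid on the exit of $v_k$ by date $t$. The banks on the line pay at most $2M$ in total. Money from the exit of $v_k$ is paid at most $W/q_k+1$ times in the chain. Hence
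$$\eta(f(t))\le3M+W\sum_kE_k(t)/q_k .$$

Take $\lambda_t=1/(t(t+1))$ for $1\le t\le T$, so that $\sum_{t\ge\tau}\lambda_t\le1/\tau$. Then $\sum_t\lambda_tE_k(t)\le\sum_jg_{jk}/q_j$. By (16),
$$\sum_{t\le T}\lambda_t\eta(f(t))\le3M+2\varepsilon W\le3\varepsilon W .$$
On the other hand, (14) gives
$$\sum_{t\le T}\lambda_t\eta^*(A(t))\ge\frac W4\sum_{t\le T}\frac1{t+1}\ge\frac W4\ln\frac{T+2}2\ge\frac W8\ln\frac{\varepsilon d}{56}.$$
Comparing the two sums proves the claim for some $t\le T$. □

The role of the Farey fractions is visible in (13). Early cash would like to leave through a nearby exit and spare the line. But the fractions close to one with a small denominator have large denominators, and their exits are worth little. Each doubling of the date thus calls for a fresh share of the same line.

The theorem also applies to the expected payments of a randomized scheme, because the expectation of a fair schedule is a fair schedule. For causal clearing schemes it applies even if only the final payment counts. If the stream is cut off after the bad date, such a scheme pays nothing more, since the network is acyclic.

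**Corollary 1.** *Consider networks with $n$ banks and $\max_i\beta_i\le\beta$. Let $\Gamma$ be the supremum of the fractions of $\eta^*(A(t))$ that a causal, $\varepsilon$-fair, clearing scheme can guarantee for all such networks, cash streams and dates. If $d\ge56^4$ and $d^{-1/2}\le\varepsilon\le1$, then*
$$\frac{\varepsilon}{12\log_2(d+2)+18}\ \le\ \Gamma\ \le\ \frac{96\,\varepsilon}{\ln d}.$$
*The same bounds hold if the scheme is told the whole cash stream in advance.*

**Proof.** In Case A, $K\le2\log_2(d+2)+3$, so Theorem 1 gives the lower bound. Since $\varepsilon d/56\ge d^{1/4}$, Theorem 2 gives the upper bound. □

Finally, we ask whether the CB is needed. Call a scheme *local* if the payments of each bank are determined by the network, that bank's own cash and receipts, and random bits that are independent of the cash. The bits may be shared. Pro rata is local, as is every seniority law fixed in advance, even one designed for the given network. The construction below uses overlapping matchings, an idea familiar from communication lower bounds for bipartite matching (Goel, Kapralov, & Khanna, 2012).

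**Theorem 3.** *For infinitely many $n$ there is an acyclic network of $n$ banks with $b=0$ and the following property. For every local scheme there is a nonzero cash vector $\alpha$, arriving at a single date, for which the expected total payment is at most $5n^{-1/16}\eta^*(\alpha)$.*

**Proof.** Let $m$ be a positive multiple of $8$, and put $k=2^{m/8}$. A Hamming ball of radius $m/4$ in $\{0,1\}^m$ has at most $2^{0.82m}$ points. Greedy selection therefore gives a set $\mathcal C$ of $k$ words at pairwise distance at least $m/4$.

There is a *source* bank for each binary array $s=(s_{a,h})$, where $a\in\{0,1\}$ and $1\le h\le m$. For a word $\kappa$, write $s[\kappa]=(s_{\kappa_h,h})_{h\le m}$. There is a *middle* bank $(\kappa,y)$ for each $\kappa\in\mathcal C$ and $y\in\{0,1\}^m$.

Source $s$ owes $1$ to $(\kappa,s[\kappa])$ for each $\kappa\in\mathcal C$. Each middle bank owes $1$ to $w_k$, and $w_h$ owes $2^m$ to $w_{h-1}$ for $1\le h\le k$. The number of banks is at most $2\cdot4^m$, so $k\ge(n/2)^{1/16}$.

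Choose $\kappa\in\mathcal C$ and $y\in\{0,1\}^m$ independently and uniformly. Give one unit of cash to each of the $2^m$ sources with $s[\bar\kappa]=y$, where $\bar\kappa$ is the complement of $\kappa$. These sources have distinct values of $s[\kappa]$. All their cash can therefore reach the chain, and $\eta^*\ge k2^m$.

Now consider a local scheme. For $\kappa'\in\mathcal C$ other than $\kappa$, at least $m/4$ entries of $s[\kappa']$ are fixed by $y$. The middle banks with such labels $\kappa'$ thus pass at most $k2^{3m/4}=2^m/k$ to the chain.

A source has no debtors, so its payments depend only on its own cash and the random bits. Given that it has cash, $\kappa$ is still uniform. Its expected payment to the middle bank with label $\kappa$ is therefore at most $1/k$.

In expectation, then, at most $2\cdot2^m/k$ reaches the chain. The sources and the middle banks pay at most $2^m$ each, so the expected total payment is at most $4\cdot2^m$. For some choice of $(\kappa,y)$, it is at most $4\eta^*/k\le5n^{-1/16}\eta^*$. □

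## 4. Examples

**Example 2.** Return to Example 1, and run Algorithm 1 in Case B with $\varepsilon=1$ and unit weights. All tolls start at zero. The first round follows the static optimum along the whole line, but it stops after one tranche, of size $1/K$.

Every line arc then has a toll between $1$ and $2$, while the chain still has no tolls. Leaving the line at once is now better than continuing, and the second round sends money from $v_1$ directly to $w_N$. Theorem 1 guarantees at least $1/(6\lceil\log_2n\rceil+6)$ of the optimum at both dates. Repeated static optimization obtains less than $9/n$ of it at date 2.

The next example shows why we compare payments. Maximizing the total payment is the same as minimizing the unpaid debt, but the corresponding ratios behave differently.

**Example 3.** Let $b=0$. Bank 1 owes one unit to the head of each of two chains. Each chain consists of $N$ banks with unit debts, and both end at a common bank without debts. Thus $n=2N+2$.

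At date 1, bank 1 receives one unit, which a clearing scheme must pay out. At date 2, one unit arrives at the head that received more, with ties broken arbitrarily. The other chain is left with at least $N/2$ of unpaid debt. The optimum in hindsight leaves just one unit unpaid. So no deterministic causal clearing scheme can guarantee a ratio below $(n-2)/4$ for the unpaid debt.

## 5. Conclusion

We have studied arbitrated liquidation when underpaid creditors keep their claims and cash arrives over time. For large $d$ and $\varepsilon\ge d^{-1/2}$, the fraction of the optimal total payment that an $\varepsilon$-fair scheme can guarantee at all dates is of order $\varepsilon/\log d$. A causal scheme attains this order by dividing each debt into logarithmically many tranches and paying according to depths adjusted by tolls. Knowledge of the future does not improve the order. Repeated static optimization and local rules can both lose a power of the number of banks.

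The bounds are worst-case statements, and we have not optimized their constants. The leading constant remains open, as does the exact order when $\varepsilon$ is close to $1/d$. Our guarantee for arbitrary weights does not cover cycles through banks with outside liabilities. New borrowing and default costs lie outside the model.
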